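\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\pd}{pd}

\title{Generalized SGD Has No Traps: Global Convergence for\\ Deep Sigmoidal Networks via Level-Set Rigidity}
\author{Claude}
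\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) is widely believed to leave the bad local minima of a deep neural network (DNN) through sampling noise alone. Global guarantees for deep networks, however, rely on very wide layers or on noise that is assumed to spread in every direction. We prove a global guarantee for the actual mini-batch noise. We consider tanh or sigmoid networks of any depth, with weights projected onto a ball, trained with the squared or cross-entropy loss on the outputs of a generic teacher network. For generalized SGD with an explicit quadratic energy, which may be arbitrarily close to the Euclidean one, we show that every nonempty closed invariant set contains a global minimizer. Three consequences hold from every initialization, with a constant step size and any batch size. If the student has the teacher's depth and at least its widths, the risk tends to zero almost surely. At equal widths the convergence is geometric, and the teacher is recovered exactly from a sufficiently large finite sample. If the student cannot fit the teacher, the best iterate still approaches the global minimum, and the chain is uniformly ergodic when the input density is bounded below. For classical SGD at equal widths, the only alternative to recovering the teacher is collapse onto a smaller network. The main tool is a rigidity theorem, derived from Ax's theorem on functional transcendence, for the hypersurface on which student and teacher agree. The constants in our rates are not explicit.
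\end{abstract}

\noindent\textbf{Keywords:} non-convex optimization; generalized SGD; gradient energy; invariant sets; functional transcendence; deep neural networks

\section{Introduction}
\label{sec:introduction}

The risk of a deep neural network (DNN) can have spurious local minima even when the labels come from a network of the same shape~\citep{safran2018}. Gradient descent (GD) stops at such points. Stochastic gradient descent (SGD) keeps moving, since the samples that are fitted badly still have nonzero gradients. Whether it eventually gets out is a different question. Mini-batch noise is bounded, and for $d$-dimensional inputs the per-sample gradients form only a $d$-parameter family in a parameter space of much higher dimension. Noise of this kind can leave SGD confined forever around a suboptimal minimum, already for objectives of one variable~\citep{shirokoff2024}.

Global convergence has mostly been approached in two ways:
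\begin{enumerate}
\item One makes the network very wide, so that training is governed by a fixed kernel~\citep{jacot2018,du2019,allenzhu2019} or by a mean-field equation~\citep{chizat2018,mei2018}. These results do not cover a network that is only as large as its task requires.
\item The other strengthens the noise. Langevin-type methods inject Gaussian noise~\citep{gelfand1991,raginsky2017,tsipory2026}. Wojtowytsch~\citep{wojtowytsch2021} obtains almost sure global convergence with a constant step size, under a noise model that can jump directly into the region of small risk.
\end{enumerate}

We begin from the framework of Qi~\citep{qi2026}, which proposes a third explanation. If the per-sample structure matrix is well conditioned, the risk is bounded above and below by the \emph{per-sample} gradient energy. Training therefore succeeds if generalized SGD drives this energy to zero. That last step is left open. The convergence theorem in~\citep{qi2026} reduces the gradient energy only to a plateau set by an assumed noise level. At a spurious stationary point the per-sample gradient is pure noise, so the plateau is at least as high as the energy one wants to reduce.

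We supply the missing step for deep sigmoidal networks. Our argument uses the inputs that the student already fits. The residual changes sign across a hypersurface of inputs. A sample drawn close to this hypersurface produces an arbitrarily short step, and its sign depends on the side from which the sample was drawn. We prove that these reversible steps span the whole parameter space, except at parameters that we locate explicitly. We then show that SGD can leave the exceptional parameters too, unless the network has a redundant neuron. An arbitrarily small tilt of the energy function removes this last obstruction.

\paragraph{Contributions}
\begin{itemize}
\item We prove a rigidity theorem for deep networks. For parameters outside a set of codimension two, a parameter derivative of the student that vanishes on a piece of hypersurface where student and teacher agree must vanish everywhere (Theorem~\ref{thm:rigidity}).
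\item We show that generalized SGD with a tilted energy has no traps. A closed invariant set either consists of zero-risk points or contains every parameter whose residual changes sign (Theorem~\ref{thm:invariant}).
\item We deduce global convergence from every initialization, for any depth and without over-parameterization or injected noise. The results cover a student that is too small for its teacher (Theorem~\ref{thm:main}) and training on a finite dataset (Theorem~\ref{thm:rate}).
\item For classical SGD at equal widths, we prove that collapse onto a smaller network is the only way to fail (Theorem~\ref{thm:plain}). Full-batch GD, in the same setting, can stop at a non-degenerate spurious minimum (Proposition~\ref{prop:gd}).
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:pre} fixes the model and the algorithm. Section~\ref{sec:inv} states the rigidity theorem and describes the invariant sets. Section~\ref{sec:conv} gives the convergence results and their limitations, and Section~\ref{sec:conclusion} concludes. Supporting lemmas are in Appendix~\ref{app:lemmas}, earlier work is discussed in Appendix~\ref{app:related}, and the main proofs are in Appendix~\ref{app:proofs}.

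\section{Preliminaries}
\label{sec:pre}

\subsection{Notation}

\begin{itemize}
\item The activation is $\sigma(z)=1-\kappa/(1+e^{\kappa z})$ with $\kappa\in\{1,2\}$. This is the logistic sigmoid for $\kappa=1$ and $\tanh$ for $\kappa=2$.
\item A network with $H\ge1$ hidden layers of widths $n_1,\dots,n_H$ maps $x=h^{(0)}\in\R^d$ to $g_w(x)+b_o$, where
\[
z^{(l)}=W^{(l)}h^{(l-1)}+b^{(l)},\qquad h^{(l)}=\sigma(z^{(l)}),\qquad g_w(x)=a^\top h^{(H)}.
\]
The vector $w\in\R^{m-1}$ collects $a$ and all $W^{(l)},b^{(l)}$. We drop the layer index when it is clear.
\item The loss $\ell(u,y)$ is the mean squared error (MSE) $\frac12(u-y)^2$, with link $\tau(u)=u$, or the binary cross-entropy $D_{\mathrm{KL}}(\mathrm{Ber}(y)\,\|\,\mathrm{Ber}(\tau(u)))$, with link $\tau(u)=1/(1+e^{-u})$. In both cases $\partial_u\ell=\tau(u)-y$.
\item Norms are Euclidean. The symbols $\nabla$ and $\partial_\nu$ denote the gradient and the directional derivative with respect to parameters. We write $\equiv$ for equality of functions on $\R^d$.
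\end{itemize}

\begin{assumption}[Data]
\label{ass:data}
The input dimension $d$ and the hidden widths of the student are at least $2$. The support $\cX$ of the input distribution $q$ is the closure of a bounded connected open set $\Omega\subset\R^d$. The label of $x$ is $\tau(f_*(x))$, where the teacher $f_*$ is a network with activation $\sigma$ and any depth and widths. Its first-layer width satisfies $(d-1)(n_1^*-1)\ge2$, and the entries of its weight vector $w^*$ are algebraically independent over $\Q$.
\end{assumption}

The last condition holds for Lebesgue-almost every $w^*$.

\subsection{Generalized SGD with a Tilted Energy}

\begin{definition}[Tilted Generalized SGD]
Fix $\eta>0$, a radius $R>0$, a batch size $B\ge1$ and a vector $v\in\R^{m-1}$. For an increment $\mu=(\mu_w,\mu_o)$ of $(w,b_o)$, define the energy function
\[
\Psi_v(\mu)=\frac{1}{2\eta}\Bigl(\|\mu_w\|^2+(\mu_o-\langle v,\mu_w\rangle)^2\Bigr).
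\]
At iteration $k$, draw a batch $s_k$ of $B$ independent inputs from $q$, and let $G_k$ be the mini-batch gradient. The increment minimizes $\langle G_k,\mu\rangle+\Psi_v(\mu)$ subject to $\|w_k+\mu_w\|\le R$. We call $v$ \emph{symmetry-breaking} if its entries are nonzero and have distinct absolute values.
\end{definition}

When the constraint is inactive, the increment is $-\nabla\Psi_v^*(G_k)$. This is the generalized SGD of~\citep{qi2026} with learning rate $1$. The choice $v=0$ is classical projected SGD with step size $\eta$. The deterministic vector $v=\epsilon(1,2,\dots,m-1)$ is symmetry-breaking for every $\epsilon>0$.

We work in the coordinates $\theta=(w,c)$, where $c=b_o-\langle v,w\rangle$. In these coordinates $\Psi_v$ is Euclidean. Put
\[
f_\theta=g_w+\langle v,w\rangle+c,\qquad r_\theta=f_\theta-f_*,\qquad E_\theta=\tau(f_\theta)-\tau(f_*).
\]
The update becomes
\begin{equation}
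\label{eq:update}
\theta_{k+1}=\Pi\Bigl(\theta_k-\frac{\eta}{B}\sum_{x\in s_k}E_{\theta_k}(x)\nabla f_{\theta_k}(x)\Bigr),
\end{equation}
where $\Pi$ rescales $w$ to norm $R$ if $\|w\|>R$ and leaves $c$ unchanged.

The residual has the form $r_\theta=c-\chi_w$, with $\chi_w=f_*-g_w-\langle v,w\rangle$. Fix any $\bar c>\max\{|\chi_w(x)|:\|w\|\le R,\ x\in\cX\}$ and set
\[
\Theta=\{\|w\|\le R\}\times[-\bar c,\bar c].
\]
Let $M_0,M_1,M_2$ be the maxima of $|r_\theta(x)|$, $\|\nabla f_\theta(x)\|$ and $\|\nabla^2f_\theta(x)\|_{\mathrm{op}}$ on $\Theta\times\cX$.

\begin{assumption}[Step Size]
\label{ass:step}
$\eta<1/(M_1^2+M_0M_2)$.
\end{assumption}

This is the usual smoothness condition. In the language of~\citep{qi2026}, it makes each per-sample loss $\mathcal H(\Psi_v)$-smooth on $\Theta$. \emph{Assumptions~\ref{ass:data} and~\ref{ass:step} are in force throughout.}

On $\Theta\times\cX$ we have $E_\theta=\omega r_\theta$, with a slope $\omega\in[\omega_0,1]$ for some $\omega_0>0$. Since $M_1\ge1$, we have $\eta<1$. The new value of $c$ in~\eqref{eq:update} is therefore a convex combination of $c$ and values of $\chi_w$, and the iterates stay in $\Theta$.

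We write $\cL(\theta)=\mathbb E_{x\sim q}\,\ell(f_\theta(x),\tau(f_*(x)))$ for the risk, and
\[
\cL_*=\min_\Theta\cL,\qquad \cM=\{\theta\in\Theta:\cL(\theta)=0\}=\{\theta\in\Theta:f_\theta\equiv f_*\}.
\]
A single sample can always be fitted, so $\cL_*$ plays the role of the model capacity risk of~\citep{qi2026}. The structure matrix is the scalar $A_x=\|\nabla f_\theta(x)\|^2\in[1,M_1^2]$. Hence the gradient energy $\frac\eta2\mathbb E[E_\theta(x)^2A_x]$ lies between two positive multiples of $\cL(\theta)$.

\section{Level-Set Rigidity and Invariant Sets}
\label{sec:inv}

This section contains the deterministic part of the argument. It determines where the iterates can be led by a suitable sequence of correctly labeled samples.

\subsection{Definitions}

\begin{definition}[Reducible Networks]
An \emph{input defect} is a hidden neuron whose incoming weights are all zero, or two neurons of one layer whose incoming weights and biases agree up to a common sign. An \emph{output defect} is a hidden neuron whose outgoing weights are all zero. A parameter is \emph{reducible} if it has a defect, and \emph{irreducible} otherwise. The set of reducible points of $\Theta$ is denoted by $\cC$.
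\end{definition}

A reducible network computes the same function as a network with one neuron removed. Each defect, with its sign specified, is a linear subspace of weight space. These subspaces have codimension at least two, except for the \emph{walls} $\{a_j=0\}$.

\begin{definition}[Crossing Region]
The \emph{crossing region} $U$ is the set of $\theta\in\Theta$ for which $r_\theta$ takes both signs on $\cX$. A \emph{crossing point} of $\theta$ is a point of $\Omega$ in every neighborhood of which $r_\theta$ takes both signs. A \emph{sheet} is a subset of $\R^d$ that, in suitable linear coordinates, is the graph of a real-analytic function on an open ball of $\R^{d-1}$.
\end{definition}

Membership in $U$ means $\min_\cX\chi_w<c<\max_\cX\chi_w$, which is essentially a condition on the output bias alone. Every $\theta\in U$ has a sheet of crossing points (Lemma~\ref{lem:sheet}).

\subsection{Level-Set Rigidity}

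Let $W$ and $W^*$ be the first-layer weight matrices of the student and the teacher. We call $w$, or $\theta$, \emph{resonant} if $\rank(W^*-QW)\le1$ for some rational $n_1^*\times n_1$ matrix $Q$.

\begin{theorem}[Level-Set Rigidity]
\label{thm:rigidity}
The following statements hold for every $v$.
\begin{enumerate}
\item The resonant weights form a countable union of algebraic sets of codimension at least two.
\item Let $\theta$ be non-resonant, and let $Z$ be a sheet on which $f_\theta=f_*$. If $\partial_\nu f_\theta$ vanishes on $Z$, then $\partial_\nu f_\theta\equiv0$.
\item If $\theta$ is also irreducible, the vectors $\nabla f_\theta(x)$, $x\in Z$, span $\R^m$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:rigidity} contains the proof.

The theorem depends on nonlinearity. For a model that is linear in $\theta$, every gradient on the set $\{f_\theta=f_{\theta^*}\}$ is orthogonal to $\theta-\theta^*$. The codimension also matters. An exceptional set known only to have measure zero could separate the parameter space and so enclose a trap.

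\subsection{Invariant Sets}

Let $T_x\theta=\Pi(\theta-\eta E_\theta(x)\nabla f_\theta(x))$ be the step on the single input $x$. A set $K\subset\Theta$ is \emph{invariant} if $T_xK\subset K$ for all $x\in\cX$.

\begin{theorem}[No Traps]
\label{thm:invariant}
Let $K\subset\Theta$ be closed and invariant.
\begin{enumerate}
\item For every $v$, if $K$ contains an irreducible point of $U$, then $K\supset U$.
\item If $v$ is symmetry-breaking, then $K\subset\cM$ or $K\supset U$.
\end{enumerate}
Moreover, the closure of $U$ contains every minimizer of $\cL$ on $\Theta$.
\end{theorem}
Appendix~\ref{app:invariant} contains the proof.

Thus, with a symmetry-breaking tilt, any parameter of positive risk can be led arbitrarily close to any global minimizer by a finite sequence of training samples.

\section{Convergence of Generalized SGD}
\label{sec:conv}

\subsection{Convergence Analysis}

\begin{theorem}[Global Convergence]
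\label{thm:main}
Let $v$ be symmetry-breaking. For every batch size and every $\theta_0\in\Theta$, the iterates~\eqref{eq:update} have the following properties.
\begin{enumerate}
\item For any student and teacher architectures, $\liminf_k\cL(\theta_k)=\cL_*$ almost surely.
\item Suppose that the student has the teacher's depth, that each of its layers is at least as wide as the teacher's, and that $R>\|w^*\|$. Then the risk and the gradient energy tend to $0$ almost surely.
\item Suppose that $\cL_*>0$ and that $q$ has a density bounded below by a positive constant on $\Omega$. Then there is a unique stationary law $\pi$, and
\[
\|\mathrm{Law}(\theta_k)-\pi\|_{\mathrm{TV}}\le C\rho^k
\]
for constants $C$ and $\rho<1$ independent of $\theta_0$. The support of $\pi$ contains $U$, and hence every global minimizer.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:main} contains the proof.

Conclusion~1 says that capacity is the only lasting limit on the risk that the algorithm attains. Conclusion~2 says that the noise plateau disappears once the student is large enough. In Conclusion~3 the noise never vanishes, and the chain forgets its initialization at a geometric rate.

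\subsection{Geometric Rate and Finite Datasets}

We now let the batches be drawn from a distribution $q'$ on $\cX$ that may differ from $q$. The risk $\cL$ is still measured under $q$.

\begin{theorem}[Exact Recovery]
\label{thm:rate}
Let student and teacher have the same architecture, let $R>\|w^*\|$, and let $v$ be symmetry-breaking. There are constants $C$ and $\rho<1$, and a neighborhood $\mathcal N$ of $q$ in the weak topology, with the following property. For every sampling distribution $q'\in\mathcal N$ and every $\theta_0\in\Theta$, the iterates converge almost surely to a point of $\cM$, and
\[
\mathbb E\,\cL(\theta_k)\le C\rho^k\qquad\text{for all }k\ge0.
\]
In particular, for almost every i.i.d.\ sequence $x_1,x_2,\dots$ from $q$, these conclusions hold for training on the dataset $\{x_1,\dots,x_n\}$, for all sufficiently large $n$.
\end{theorem}
Appendix~\ref{app:rate} contains the proof.

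\subsection{Comparison with Classical SGD and GD}

The tilt cannot simply be omitted. When $v=0$, two neurons with equal incoming weights, biases and outgoing weights remain equal forever. The next theorem shows that losing a neuron is the only way in which classical SGD fails.

\begin{theorem}[Recovery or Collapse]
\label{thm:plain}
Let student and teacher have the same architecture, let $R>\|w^*\|$, and let $v=0$. For every $\theta_0\in\Theta$, almost surely exactly one of the following occurs:
\begin{enumerate}
\item $\theta_k$ converges to a point of $\cM$;
\item $\dist(\theta_k,\cC)\to0$ and $\liminf_k\cL(\theta_k)>0$.
\end{enumerate}
The first alternative has positive probability whenever $\theta_0$ is irreducible.
\end{theorem}
Appendix~\ref{app:plain} contains the proof.

These results do not come from a benign landscape. Under our assumptions, local minima can appear throughout $U$.

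\begin{proposition}
\label{prop:gd}
For every $v$ and every nonempty open set $\cA\subset U$, there is a distribution $q$ with a positive continuous density on $\cX$ such that $\cL$ has a local minimizer in $\cA$ with positive risk and positive definite Hessian. The full-batch version of~\eqref{eq:update} converges to this point from an open set of initializations.
\end{proposition}
Appendix~\ref{app:gd} contains the proof.

\paragraph{Scope and limitations}
The constants $C$ and $\rho$ and the required sample size come from compactness. They depend on the networks, on $q$, and on $\Theta,\eta,v,B$, and we claim no polynomial bound for them. The projection is part of the algorithm. Without it, Conclusion~2 of Theorem~\ref{thm:main} says only that the risk tends to zero or the weights leave the ball. We assume a scalar output and noiseless labels, and ReLU networks are not covered. Theorem~\ref{thm:plain} does not determine the probability of collapse from a random initialization.

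\section{Conclusion}
\label{sec:conclusion}

For deep sigmoidal networks with a generic teacher, mini-batch noise is rich enough for global optimization. The samples near the zero set of the residual allow short steps in every direction, and redundant neurons are the only obstruction. An arbitrarily small change of the energy function removes that obstruction. Generalized SGD then drives the gradient energy to zero whenever the student contains the teacher.

It remains open to find teachers and input distributions for which the escape times are short, to remove the projection, and to treat architectures with continuous symmetries.

\appendix

\section{Supporting Lemmas}
\label{app:lemmas}

\subsection{Real-Analytic Geometry}

An analytic function on a connected open set that vanishes on a set of positive measure vanishes identically. In particular, the complex-valued real-analytic functions on $\R^d$, or on a sheet, form an integral domain. The function fields below lie in its fraction field.

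\begin{lemma}
\label{lem:sheet}
If an analytic function $r$ takes both signs on a connected open set $O\subset\R^d$, then $O$ contains a sheet on which $r=0$ and near each point of which $r$ takes both signs.
\end{lemma}
\begin{proof}
Some ball in $O$ carries both signs, since otherwise the interiors of $\{r\ge0\}$ and $\{r\le0\}$ would disconnect $O$. In suitable coordinates $(u,t)$, this ball contains a cylinder $D\times[0,1]$ with $r(u,0)<0<r(u,1)$. For each $u\in D$, the function $r(u,\cdot)$ has a zero of some odd order $k$. This zero lies in the set $\{\partial_t^{k-1}r=0,\ \partial_t^kr\ne0\}$. Inside the open cylinder, that set is a countable union of analytic graphs over balls. Hence, for one odd $k$ and one such graph, $r=\dots=\partial_t^{k-1}r=0$ holds over a set of $u$ of positive measure. By analyticity it holds on the whole graph, which is the required sheet.
\end{proof}

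\begin{lemma}
\label{lem:codim}
If $N$ is a countable union of algebraic sets of codimension at least two in $\R^k$, and $O\subset\R^k$ is open and connected, then $O\setminus N$ is connected and dense in $O$.
\end{lemma}
\begin{proof}
The set $N$ is null, which gives density. Take two points outside $N$ in a ball contained in $O$. The cones over $N$ with these points as vertices are countable unions of semialgebraic sets of dimension less than $k$. Thus almost every point of the ball is joined to both by segments that avoid $N$. A chain of overlapping balls finishes the proof.
\end{proof}

\subsection{Functional Transcendence}

\begin{lemma}[{Ax~\citep[Theorem~3]{ax1971}}]
\label{lem:ax}
Let $F$ be a field with derivations $D_1,\dots,D_p$ whose common kernel is $\C$. Let $y_1,\dots,y_n\in F$ and $u_1,\dots,u_n\in F\setminus\{0\}$ satisfy $D_ku_i=u_iD_ky_i$ for all $i,k$. If the $y_i$ are linearly independent over $\Q$ modulo $\C$, then
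\[
\trdeg_\C\C(y_1,\dots,y_n,u_1,\dots,u_n)\ge n+\rank(D_ky_i).
\]
\end{lemma}

A \emph{tower} is a list $y=(y_1,\dots,y_n)$ of functions on $\R^d$ in which each $y_i$ is a real polynomial in $x$ and in the functions $(1+e^{y_j})^{-1}$, $j<i$. The functions $\kappa z_j^{(l)}$ of a network, listed layer by layer, form a tower.

Let $D$ be $\R^d$ or a sheet, and restrict all functions to $D$. Define
\[
F_D(y)=\C(x,e^{y_1},\dots,e^{y_n}),\qquad \Lambda_D(y)=\R+\Q y_1+\dots+\Q y_n\subset F_D(y),
\]
\[
\pd_D(y)=\trdeg_\C F_D(y)-\dim_\Q(\Lambda_D(y)/\R).
\]
The tower is \emph{tight on $D$} if $\pd_D(y)=\dim D$.

\begin{lemma}
\label{lem:tower}
\leavevmode
\begin{enumerate}
\item We have $\pd_D(y)\ge\dim D$, and lengthening a tower does not increase $\pd_D$. Hence extensions of tight towers are tight, and every tower is tight on $\R^d$.
\item Let $y$ be tight on $D$, and let $y_1',\dots,y_k'$ be real polynomials in $x$ and the $(1+e^{y_i})^{-1}$. Then, on $D$,
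\[
e^{y_j'}=\gamma_jY^{\alpha_j},\qquad\alpha_j\in\mathbb Z^p,
\]
where $Y=(Y_1,\dots,Y_p)$ is algebraically independent over $F_D(y)$ and each $\gamma_j$ is a positive function algebraic over $F_D(y)$. We have $\alpha_j=0$ exactly when $y_j'\in\Lambda_D(y)$. If $\Lambda_D(y)$ contains no nonconstant rational combination of the $y_j'$, the $\gamma_j$ are constants.
\item If a nonzero analytic function in $F_{\R^d}(y)$ vanishes on a sheet $Z$, then $y$ is tight on $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Conclusion 1.} Select from $y$ a basis of $\Lambda_D(y)/\R$, of size $\lambda$. Select $\dim D$ coordinates $x_i$ with independent differentials on $D$. Choose reals $t_i$ so that this basis and the $t_ix_i$ are together independent over $\Q$ modulo constants. Each successive choice has to avoid only countably many values. Lemma~\ref{lem:ax} shows that $F_D(y)$ with the $e^{t_ix_i}$ adjoined has transcendence degree at least $\lambda+2\dim D$. Removing these $\dim D$ generators gives $\pd_D(y)\ge\dim D$.

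If an appended function lies in $\Lambda_D(y)$, its exponential is algebraic over $F_D(y)$, and $\pd_D$ is unchanged. Otherwise $\lambda$ grows by one and the transcendence degree by at most one. Finally, the empty tower is tight on $\R^d$.

\textbf{Conclusion 2.} The group generated by the $y_j'$ modulo the $\Q$-space $\Lambda_D(y)$ is finitely generated and torsion-free. Choose a basis $u_1,\dots,u_p$ consisting of integer combinations of the $y_j'$. Write $y_j'=\langle\alpha_j,u\rangle+\lambda_j$, where $\lambda_j\in\Lambda_D(y)$ is also such a combination. Put $Y_i=e^{u_i}$ and $\gamma_j=e^{\lambda_j}$. The tower $(y,u)$ is tight, so adjoining $Y$ raises the transcendence degree by $p$. All the claims follow.

\textbf{Conclusion 3.} Suppose that $y$ is not tight on $Z$. The empty tower has $\pd_Z\le d$, so by Conclusion~1 every initial segment of $y$ has $\pd_Z=d$. We show by induction that restriction to $Z$ is injective on the ring $P_i=\C[x,e^{y_1},\dots,e^{y_i}]$. For $i=0$ this says that $x|_Z$ is algebraically independent, which is the equality $\pd_Z=d$.

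Assume injectivity on $P_i$. By clearing denominators, an analytic function in the fraction field of $P_i$ that vanishes on $Z$ is zero. Thus $y_1,\dots,y_{i+1}$ have the same $\Q$-linear relations modulo constants on $Z$ as on $\R^d$. Since $\pd=d$ on both, $P_{i+1}$ and its restriction have the same transcendence degree. The quotient of a finitely generated domain by a nonzero prime ideal has smaller transcendence degree. Hence restriction is injective on $P_{i+1}$. Injectivity on $P_n$ contradicts the hypothesis.
\end{proof}

\subsection{Independence of Neurons}

For any network, let $F_l$ be the field $F_{\R^d}$ of the tower formed by its first $l$ layers.

\begin{lemma}
\label{lem:indep}
The following hold for each hidden layer $l$ of any network.
\begin{enumerate}
\item If the pre-activations $z_j$, $j\in J$, of layer $l$ are nonconstant and distinct up to sign, then the functions $1,\sigma(z_j),\sigma'(z_j)$, $j\in J$, are linearly independent over $F_{l-1}$.
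\item A nonconstant affine combination of the activations of layer $l$ does not lie in $F_{l-1}$.
\item The product of an affine combination of these activations with a nonconstant activation of layer $l$ is not a nonzero constant.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $l$. Let $y$ be the tower of the first $l-1$ layers. No nonconstant rational combination of the pre-activations of layer $l$ lies in $\Lambda_{\R^d}(y)$. Indeed, this space is $\R$ when $l=1$. When $l>1$ it is contained in $F_{l-2}$, and Conclusion~2 for layer $l-1$ applies. Lemma~\ref{lem:tower} therefore gives $e^{\kappa z_j}=\gamma_jY^{\alpha_j}$, with constants $\gamma_j>0$ and with $Y$ algebraically independent over $F_{l-1}$.

A linear relation as in Conclusion~1 is thus an identity of rational functions of $Y$ over $F_{l-1}$. Substitute $Y_i=t^{u_i}$, where the integer vector $u$ is orthogonal to none of the nonzero vectors $\alpha_j$ and $\alpha_i\pm\alpha_j$. Since $\sigma(-z)=2-\kappa-\sigma(z)$, we may change the signs of the $z_j$ so that $p_j=\langle\alpha_j,u\rangle>0$. The pairs $(p_j,\gamma_j)$, $j\in J$, are then distinct.

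Among the indices that occur in the relation, take one with $p_j$ maximal. At $t=\gamma_j^{-1/p_j}e^{\mathrm i\pi/p_j}$, the function $\sigma(z_j)$ has a simple pole and $\sigma'(z_j)$ has a double pole. The other terms are regular there: an index with smaller $p_i$ has poles of different arguments, and one with equal $p_i$ has poles of a different modulus. Both coefficients of index $j$ must vanish, a contradiction. This proves Conclusion~1. Conclusion~2 follows after merging neurons that agree up to sign and absorbing constant neurons.

An identity contradicting Conclusion~3 would hold for all $Y\in(0,\infty)^p$. On this set the first factor is bounded, while the second takes values arbitrarily close to $0$.
\end{proof}

Call a hidden neuron \emph{live} if a path of nonzero weights joins it to the output. In an irreducible network all neurons are live.

\begin{lemma}
\label{lem:fisher}
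\leavevmode
\begin{enumerate}
\item If layers $1,\dots,l$ have no input defect, the pre-activations of layer $l$ are nonconstant and distinct up to sign. Hence $1$ and the activations of layer $l$ are linearly independent.
\item If $w$ has no input defect and $\partial_\nu g_w$ is constant, then $\nu$ vanishes on $a$ and on the incoming weights and biases of all live neurons. In particular, if $\theta$ is irreducible, then $\partial_\nu f_\theta\not\equiv0$ for every nonzero $\nu\in\R^m$.
\item If student and teacher have the same architecture, every $\theta\in\cM$ is irreducible.
\end{enumerate}
\end{lemma}

\begin{proof}
Conclusion~1 follows by induction from Lemma~\ref{lem:indep}, starting with the independence of $1,x_1,\dots,x_d$.

For Conclusion~2, write a dot for $\partial_\nu$, and note that $\dot z^{(l)}_j\in F_{l-1}$. We have
\[
\dot g_w=\sum_j\bigl(\dot a_j\sigma(z_j^{(H)})+a_j\dot z_j^{(H)}\sigma'(z_j^{(H)})\bigr).
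\]
By Lemma~\ref{lem:indep}, $\dot a=0$, and $\dot z_j^{(H)}\equiv0$ for live $j$. Now suppose $\dot z_i^{(l+1)}\equiv0$, that is,
\[
\dot b_i+\sum_j\bigl(\dot W_{ij}\sigma(z_j^{(l)})+W_{ij}\dot z_j^{(l)}\sigma'(z_j^{(l)})\bigr)\equiv0.
\]
The same lemma gives $\dot b_i=0$ and $\dot W_{ij}=0$ for all $j$, and $\dot z_j^{(l)}\equiv0$ whenever $W_{ij}\ne0$. Descend to the first layer, where $\dot z_j$ is affine in $x$ and its coefficients must vanish.

For Conclusion~3, place student and teacher side by side as one network. Suppose that
\[
\sum_jt_jh_j^{(l)}-\sum_jt_j^*h_j^{*(l)}\quad\text{is constant, with all }t_j^*\ne0.
\]
This holds for $l=H$. The teacher has no input defect, so by Lemma~\ref{lem:indep} each of its pre-activations in layer $l$ equals, up to sign, a student pre-activation with $t_j\ne0$. The widths are equal, so this matching is a bijection. Hence layer $l$ of the student has no defect. If $l>1$, any matched pair gives a relation of the same form in layer $l-1$.
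\end{proof}

\section{Related Work}
\label{app:related}

\subsection{Global Convergence Through Noise}

The closest earlier result is that of Wojtowytsch~\citep{wojtowytsch2021}. It combines noise that vanishes with the risk and a positive probability of reaching the region of small risk. We use the same two-part scheme in Conclusion~2 of Theorem~\ref{thm:main}. There, reachability follows from an assumption on the noise. Here it is proved, in Theorem~\ref{thm:invariant}. Azizian et al.~\citep{azizian2024} describe the long-run law of constant-step SGD under non-degenerate noise. Shirokoff and Zaleski~\citep{shirokoff2024} study the exact sampling noise for separable objectives, and find absorbing sets that miss the global minimum. Theorem~\ref{thm:invariant} excludes such sets in our setting. The passage from reachability to ergodicity is standard~\citep{meyn2009}, and our nearest-point argument is modeled on that of Bony~\citep{bony1969}.

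\subsection{Symmetry and Collapse}

Chen et al.~\citep{chen2023} identify invariant sets formed by vanishing or identical neurons, and give conditions under which they attract a diffusion approximation of SGD. Theorem~\ref{thm:plain} is a converse for the discrete algorithm: every run that fails approaches the reducible networks. The idea of preventing collapse by a small fixed perturbation appears in~\citep{ziyin2025}, where the weight-decay term is shifted. Our tilt changes only the energy function, so the risk and its minimizers are unaffected.

\subsection{Identifiability and Transcendence}

Identifiability of deep tanh networks is due to Fefferman~\citep{fefferman1994} and to Vla\v{c}i\'c and B\"olcskei~\citep{vlacic2020}. Nonsingularity of the Fisher information at irreducible parameters was proved by Fukumizu~\citep{fukumizu1996} for one hidden layer and by Grohs and Tr\"odler~\citep{grohs2026} for any depth. Lemma~\ref{lem:fisher} is a version of these known results, proved here in the form we need. They concern identities on open sets of inputs. Theorem~\ref{thm:rigidity} concerns a single hypersurface that itself depends on $\theta$. The quantity $\pd$ is the predimension from the model theory of exponential fields~\citep{zilber2005,kirby2010}.

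\section{Deferred Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:rigidity}}
\label{app:rigidity}

We first show that one new exponential in the first layer of the teacher survives up to its output.

\begin{lemma}
\label{lem:propagate}
Let $y$ be tight on $D$. If some first-layer pre-activation of the teacher is not in $\Lambda_D(y)$, then $f_*$ and $\tau(f_*)$, restricted to $D$, are transcendental over $F_D(y)$.
\end{lemma}

\begin{proof}
Let $F^l$ and $\Lambda^l$ be the field and the space obtained by appending the first $l$ teacher layers to $y$. All these towers are tight, and $\Lambda^l\subset F^{l-1}$.

Suppose that some pre-activation of teacher layer $l$ is not in $\Lambda^{l-1}$. By Lemma~\ref{lem:tower}, each pre-activation of the next layer, or $f_*$ if $l$ is the last hidden layer, has the form
\[
b^*+\sum_jt_j^*\Bigl(1-\frac{\kappa}{1+\gamma_jY^{\alpha_j}}\Bigr),
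\]
where the $t_j^*$ are distinct teacher weights and some $\alpha_j\ne0$. This is a rational function of $Y$ over an algebraic extension of $F^{l-1}$.

Substitute $Y_i=t^{u_i}$, with $\langle\alpha_j,u\rangle\ne0$ whenever $\alpha_j\ne0$. The values at $t=\infty$ and $t=0$ differ by $\kappa\sum_jt_j^*\operatorname{sign}\langle\alpha_j,u\rangle$. This is nonzero by Assumption~\ref{ass:data}. The rational function is therefore nonconstant, and hence transcendental over $F^{l-1}$. In particular it is not in $\Lambda^l$.

By induction, $f_*$ is transcendental over $F_D(y)$ and lies outside the last space $\Lambda^l$. One more use of Lemma~\ref{lem:tower} shows that $e^{f_*}$ is transcendental as well. This covers both links.
\end{proof}

\noindent\textbf{Proof of Conclusion 1.}
Fix a rational $Q$, write $n=n_1^*$, and consider $\{W:\rank(W^*-QW)\le1\}$.
\begin{itemize}
\item If $\rank Q=n$, the map $W\mapsto W^*-QW$ is onto. The set has the codimension of the matrices of rank at most one, which is $(n-1)(d-1)$.
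\item If $\rank Q=n-1$, take a rational $\xi\ne0$ with $\xi^\top Q=0$. The nonzero vector $u=W^{*\top}\xi$ spans the row space of $W^*-QW$. So $QW=W^*$ on $u^\perp$, which imposes $(n-1)(d-1)$ independent affine conditions.
\item If $\rank Q\le n-2$, there are two independent rational vectors $\xi$ with $\xi^\top Q=0$. The two vectors $W^{*\top}\xi$ are independent by Assumption~\ref{ass:data}, so the set is empty.
\end{itemize}

\noindent\textbf{Proof of Conclusion 2.}
Let $y$ be the student's tower, and suppose that $\partial_\nu f_\theta\not\equiv0$ vanishes on $Z$. By Lemma~\ref{lem:tower}, $y$ is tight on $Z$. On $Z$ we have $f_*=f_\theta\in F_Z(y)$. Lemma~\ref{lem:propagate} then puts every first-layer pre-activation of the teacher in $\Lambda_Z(y)$.

Let $F'\subset F_Z(y)$ be generated over $\C$ by the $e^{y_i}$ alone. It contains all student pre-activations beyond the first layer. Hence, for some rational $Q$, all entries of $(W^*-QW)x$ lie in $F'$. Since $\theta$ is non-resonant, these include two independent linear forms in $x$. Therefore
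\[
\trdeg_\C F_Z(y)\le\trdeg_\C F'+d-2\le\dim_\Q(\Lambda_Z(y)/\R)+d-2.
\]
This contradicts $\pd_Z(y)\ge d-1$.

\medskip
\noindent\textbf{Proof of Conclusion 3.}
If $\nu$ is orthogonal to all these gradients, then $\partial_\nu f_\theta\equiv0$ by Conclusion~2, and $\nu=0$ by Lemma~\ref{lem:fisher}. \qed

\subsection{Proof of Theorem~\ref{thm:invariant}}
\label{app:invariant}

Throughout, $K$ is closed and invariant. Three lemmas show that the iterates can enter $U$, leave $\cC$, and leave the resonant set.

\begin{lemma}
\label{lem:enter}
For every $v$, if $K\cap U=\emptyset$, then $K\subset\cM$.
\end{lemma}

\begin{proof}
\textbf{Step 1: repeating one sample.}
Let $r=r_\theta(x)\ne0$, let $\Delta=T_x\theta-\theta$, and write $\eta E_\theta(x)=\eta'r$ with $\eta'\in[\eta\omega_0,\eta]$. The map $\Pi$ is a projection onto a convex set, and it does not change $c$. Hence
\begin{equation}
\label{eq:onestep}
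\eta'|r|\le\|\Delta\|\le\eta'M_1|r|,\qquad \eta'r\langle\nabla f_\theta(x),\Delta\rangle\le-\|\Delta\|^2.
\end{equation}
The new residual $r'$ at $x$ satisfies $|r'-r|\le\eta M_1^2|r|<|r|$. By Taylor's formula and Assumption~\ref{ass:step},
\[
rr'\le r^2-\|\Delta\|^2/\eta'+M_0M_2\|\Delta\|^2/2\le(1-\eta'/2)r^2.
\]
Along the sequence $T_x^j\theta$, the residuals $r_j$ at $x$ therefore keep their sign, tend to $0$, and satisfy $\sum_j\eta_j'|r_j|\le2|r|$. The sequence has length at most $2M_1|r|$. It converges to a point $T_x^\infty\theta$ whose residual vanishes at $x$.

\textbf{Step 2: a point of $K$ whose residual has a zero in $\cX$ lies in $\cM$.}
Suppose that $\theta\in K\setminus\cM$ and $r_\theta(x_0)=0$. By symmetry, assume $r_\theta\ge0$ on $\cX$. Let $x\to x_0$ through points with $r_\theta(x)>0$. By~\eqref{eq:onestep},
\[
r_{T_x\theta}(x_0)=\langle\nabla f_\theta(x),\Delta\rangle+o(r_\theta(x))\le-\eta\omega_0r_\theta(x)+o(r_\theta(x))<0.
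\]
Since $T_x\theta\to\theta$, the new residual is still positive somewhere. So $T_x\theta\in K\cap U$, a contradiction.

It follows that $T_x^\infty\theta\in\cM$ for all $\theta\in K$ and $x\in\cX$. By Step~1,
\begin{equation}
\label{eq:harnack}
\max_\cX|r_\theta|\le M_1\|\theta-T_x^\infty\theta\|\le2M_1^2|r_\theta(x)|.
\end{equation}

\textbf{Step 3: linearization.}
Suppose $K\not\subset\cM$. Repeating one sample gives points $\theta_k\in K\setminus\cM$ that converge to some $\theta^\circ=(w^\circ,c^\circ)\in\cM$. Put $\epsilon_k=\max_\cX|r_{\theta_k}|$, $\Gamma(x)=\nabla f_{\theta^\circ}(x)$ and $\zeta=(w^\circ,0)$.

Fix $x$. The path from $\theta_k$ to $T_x^\infty\theta_k$ stays within $o(1)$ of $\theta^\circ$. Each correction made by $\Pi$ is radial and is no longer than the unprojected step. Summing the steps gives
\[
\theta_k-T_x^\infty\theta_k=t_k(x)\Gamma(x)+u_k(x)\zeta+o(\epsilon_k),
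\]
where $u_k(x)=O(\epsilon_k)$ and $t_k(x)=\sum_j\eta_j'r_j$. By Step~1 and~\eqref{eq:harnack}, $|t_k(x)|/\epsilon_k$ lies in $[\eta\omega_0/(2M_1^2),2]$. Since $T_x^\infty\theta_k\in\cM$,
\[
r_{\theta_k}(x')=\langle\Gamma(x'),\,t_k(x)\Gamma(x)+u_k(x)\zeta\rangle+o(\epsilon_k)\qquad\text{for all }x'\in\cX.
\]
The left side does not depend on $x$.

Let $V$ be the span of $\Gamma(\cX)$, and let $\zeta_V$ be the orthogonal projection of $\zeta$ onto $V$. Take any three inputs $x^1,x^2,x^3$, divide by $\epsilon_k$, and pass to a subsequence. We obtain $t_i\ne0$ and $u_i$ such that $t_i\Gamma(x^i)+u_i\zeta_V$ does not depend on $i$. The three vectors $\Gamma(x^i)$ thus lie in a plane, so $\dim V\le2$.

On the other hand, $\dim V$ is the dimension of the space of functions $\partial_\nu f_{\theta^\circ}$. This space contains the constants. Choose $i$ with $\varphi=\partial f_*/\partial x_i\not\equiv0$. Affine changes of the input can be absorbed into the first layer, so the space also contains the independent functions $\varphi$, $x_1\varphi$ and $x_2\varphi$. Hence $\dim V\ge3$, a contradiction.
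\end{proof}

The next two lemmas share an observation. Let $K_1$ be a relatively open subset of $K\cap U$, let $\theta\in K_1$, and let $p(w)$ be a homogeneous polynomial that vanishes on $K_1$. For all $x$ near a zero of $r_\theta$ in $\Omega$, we have $T_x\theta\in K_1$. Since $\Pi$ only rescales $w$, analyticity gives
\begin{equation}
\label{eq:poly}
p\bigl(w-\eta E_\theta(x)\nabla_wf_\theta(x)\bigr)\equiv0.
\end{equation}
If $p=\langle\nu,\cdot\rangle$ is linear, then $E_\theta\not\equiv0$ yields
\begin{equation}
\label{eq:linear}
\partial_\nu g_w\equiv-\langle v,\nu\rangle.
\end{equation}

\begin{lemma}
\label{lem:tilt}
If $v$ is symmetry-breaking and $K\cap U\ne\emptyset$, then $K\cap U$ contains an irreducible point.
\end{lemma}

\begin{proof}
Choose $\theta\in K\cap U$ lying in the fewest defect subspaces. Nearby points of $K\cap U$ lie in no further ones, and hence in exactly the same ones. So~\eqref{eq:linear} holds for every $\nu$ orthogonal to a defect subspace of $\theta$. Write $\delta_j=\partial g_w/\partial b_j$, so that $\partial g_w/\partial W_{jk}=\delta_jh_k$.

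Suppose that there is an input defect, and take one in the lowest possible layer. The first two inputs $h_1,h_2$ of that layer are, together with $1$, linearly independent by Lemma~\ref{lem:fisher}. If neuron $j$ has zero incoming weights, then $\delta_jh_1$ and $\delta_jh_2$ are nonzero constants, so $h_1$ and $h_2$ are proportional. If neurons $i,j$ agree up to the sign $\varsigma$, then $\delta_i-\varsigma\delta_j$ is a nonzero constant and $(\delta_i-\varsigma\delta_j)h_1$ is constant, so $h_1$ is constant. Both cases are impossible.

Now suppose that neuron $j$ has an output defect, in the highest layer $l$ that has one. If $l=H$, then $h_j=\partial g_w/\partial a_j$ is constant, which is impossible. If $l<H$, the first two neurons of layer $l+1$ are live, and $\delta_1h_j$ and $\delta_2h_j$ are nonzero constants. Then $\delta_1$ and $\delta_2$ are linearly dependent, contrary to Conclusion~2 of Lemma~\ref{lem:fisher}.
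\end{proof}

\begin{lemma}
\label{lem:dense}
For every $v$, the non-resonant points are dense in $K'=(K\cap U)\setminus\cC$.
\end{lemma}

\begin{proof}
The set $K'$ is locally compact, so Baire's theorem applies to it. We show by induction on the degree that no nonzero homogeneous polynomial $p(w)$ vanishes on a nonempty relatively open $K_1\subset K'$. Degree zero is trivial, and degree one follows from~\eqref{eq:linear} and Lemma~\ref{lem:fisher}.

Suppose that $p$ has degree at least two and vanishes on $K_1$. Each set $\{w:QW=W^*\}$ is empty or is an affine subspace of codimension at least $d\ge2$, so it lies in a linear hyperplane. By the induction hypothesis and Baire's theorem, some $\theta\in K_1$ has $\nabla p(w)\ne0$ and $QW\ne W^*$ for all rational $Q$.

Let $y$ be the student's tower with $f_\theta$ appended. Its entries beyond the first layer are bounded on $\R^d$. If all first-layer pre-activations of the teacher were in $\Lambda_{\R^d}(y)$, then $(W^*-QW)x$ would be bounded for some rational $Q$, and hence zero. Lemma~\ref{lem:propagate} therefore applies. Since $\tau(f_\theta)\in F_{\R^d}(y)$, it shows that $E_\theta$ is transcendental over $F_{\R^d}(y)$.

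The polynomial $t\mapsto p(w-t\nabla_wf_\theta)$ has coefficients in this field, and by~\eqref{eq:poly} it has the root $\eta E_\theta$. It is thus the zero polynomial. Its linear coefficient gives $\langle\nabla p(w),\nabla_wf_\theta\rangle\equiv0$, contrary to Lemma~\ref{lem:fisher}. This completes the induction.

By Theorem~\ref{thm:rigidity}, the cone over each of the countably many resonant sets is semialgebraic of positive codimension. A nonzero polynomial vanishes on it, and then so do its homogeneous components. Each resonant set is therefore nowhere dense in $K'$, and Baire's theorem finishes the proof.
\end{proof}

Let $U^\circ=\{\theta\in U:\|w\|<R\}$, which is open in $\R^m$.

\medskip
\noindent\textbf{The shape of $U$.}
If $w$ is non-resonant, the boundedness argument just used and Lemma~\ref{lem:propagate} show that $f_*$ is transcendental over the student's field. In particular, $\chi_w$ is nonconstant. By Lemma~\ref{lem:codim}, the set $\{\|w\|<R:\chi_w\text{ nonconstant}\}$ is therefore connected and dense in the ball. The set $U^\circ$ lies over it, with fibers $(\min_\cX\chi_w,\max_\cX\chi_w)$ whose endpoints are continuous in $w$. Hence $U^\circ$ is connected, and its closure is
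\[
\{\theta\in\Theta:\min\nolimits_\cX\chi_w\le c\le\max\nolimits_\cX\chi_w\}.
\]
Outside this set the residual has a strict constant sign, and moving $c$ toward the fiber lowers the risk. So the closure contains all minimizers.

\medskip
\noindent\textbf{Proof of Conclusion 1.}

\textbf{Step 1: $K$ contains an irreducible point of $U^\circ$.}
By Lemma~\ref{lem:dense}, $K\cap U$ contains an irreducible non-resonant $\theta$. Suppose $\|w\|=R$. By Lemma~\ref{lem:sheet} and Theorem~\ref{thm:rigidity}, the function $\varphi=\langle w,\nabla_wf_\theta\rangle$ is nonzero at some crossing point. Take $x$ close to that point with $E_\theta(x)\varphi(x)>0$. The step $T_x$ is then short and strictly decreases $\|w\|$. It preserves irreducibility and membership in $U$, which are open conditions.

\textbf{Step 2: local spreading.}
Let $\cG$ be the set of $\theta\in U^\circ$ that have $m$ crossing points with linearly independent gradients. By Theorem~\ref{thm:rigidity}, it contains all irreducible non-resonant points of $U^\circ$. It is open. Indeed, after a small change of $\theta$, the residual still takes both signs in a small ball around each of the $m$ points, and Lemma~\ref{lem:sheet} gives new crossing points there.

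We claim that $K\cap\cG$ is open. Otherwise, there is a point $\xi\notin K$ so close to $K\cap\cG$ that a nearest point $\theta$ of $K$ lies in $\cG$. Put $\nu=\xi-\theta$. Some crossing point $x_0$ of $\theta$ has $\partial_\nu f_\theta(x_0)\ne0$. Let $x\to x_0$ with $E_\theta(x)\partial_\nu f_\theta(x)<0$. The projection is eventually inactive, and
\[
\|T_x\theta-\xi\|^2=\|\nu\|^2+2\eta E_\theta(x)\partial_\nu f_\theta(x)+O(E_\theta(x)^2)<\|\nu\|^2.
\]
This contradicts the choice of $\theta$.

\textbf{Step 3: convex sets of irreducible points.}
Let $D\subset U^\circ\setminus\cC$ be open and convex, and suppose that it meets $K$. Its non-resonant points form a connected subset of $\cG$ that is dense in $D$, by Lemma~\ref{lem:codim}. This subset meets $K$, by Lemma~\ref{lem:dense}. Since $K\cap\cG$ is open and closed in $\cG$, we get $D\subset K$.

\textbf{Step 4: crossing the walls.}
Obtain $O$ from $U^\circ$ by removing the defect subspaces of codimension at least two and the pairwise intersections of walls. Then $O$ is open, connected and dense in $U$. It meets $K$ by Step~1. It suffices to show that $K\cap O$ is open, and Step~3 handles the irreducible points.

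Let $\theta\in K\cap O$ have $a_j=0$. Take a ball $D\subset O$ centered at $\theta$ that meets no other wall. A short step $T_x$ changes $a_j$ by $-\eta E_\theta(x)\varphi_\theta(x)$, where $\varphi_\theta=\partial f_\theta/\partial a_j$. There is no input defect in $D$, so $\varphi_\theta$ is nonconstant and $E_\theta\varphi_\theta\not\equiv0$. Some $x$ near a zero of $r_\theta$ thus moves $\theta$ into one of the two open half-balls. By Step~3, $K$ contains that half-ball, and hence $D\cap\{a_j=0\}$.

Resonance involves only the first-layer matrix, so $D\cap\{a_j=0\}$ contains a non-resonant $\theta'$. By Conclusion~2 of Theorem~\ref{thm:rigidity}, $\varphi_{\theta'}$ is nonzero at some crossing point of $\theta'$. Inputs near this point move $\theta'$ into either half-ball. Step~3 now gives $D\subset K$.

\medskip
\noindent\textbf{Proof of Conclusion 2.}
If $K\not\subset\cM$, then Lemmas~\ref{lem:enter} and~\ref{lem:tilt} give an irreducible point of $K\cap U$, and Conclusion~1 applies. \qed

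\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

For a relatively open $\cA\subset\Theta$, let $K_\cA$ be the set of points that no finite composition of maps $T_x$, including the empty one, sends into $\cA$. This set is closed, invariant and disjoint from $\cA$. By Theorem~\ref{thm:invariant},
\begin{equation}
\label{eq:KA}
K_\cA\subset\cM\quad\text{if $v$ is symmetry-breaking and $\cA$ meets the closure of $U$.}
\end{equation}

\begin{lemma}
\label{lem:hit}
Let $S\subset\Theta\setminus K_\cA$ be compact. There are $N$ and $p>0$ such that, from each point of $S$, the iterates enter $\cA$ within $N$ steps with probability at least $p$. This holds uniformly over sampling distributions in a weak neighborhood of $q$. Almost surely, if $S$ is visited infinitely often, then so is $\cA$.
\end{lemma}

\begin{proof}
Each point of $S$ is led into $\cA$ by some inputs $x^1,\dots,x^k$. By continuity, the same holds for nearby starting points whenever all inputs of the $i$th batch lie in a small neighborhood of $x^i$. By compactness, finitely many such sequences suffice. The finitely many input neighborhoods have positive $q$-measure, and they keep at least half of it under weakly close distributions. The last claim follows from the conditional Borel--Cantelli lemma.
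\end{proof}

\begin{lemma}
\label{lem:capture}
Let $\cS$ be an affine subspace through $\theta^\circ\in\cM$ on which $f_\theta\equiv f_*$. Suppose that $\partial_\nu f_{\theta^\circ}\not\equiv0$ for all nonzero $\nu\perp\cS$. Suppose also that $\theta^\circ$ is interior to $\Theta$ or that $\cS=\{\theta^\circ\}$. Put $D_k=\dist(\theta_k,\cS)$. There are $\alpha\in(0,1)$ and $\epsilon>0$ such that, whenever $\|\theta_k-\theta^\circ\|\le\epsilon$,
\begin{equation}
\label{eq:contract}
\mathbb E[D_{k+1}^2\mid\theta_k]\le(1-\alpha)D_k^2,\qquad\|\theta_{k+1}-\theta_k\|\le D_k.
\end{equation}
This holds uniformly over sampling distributions in a weak neighborhood of $q$. From all points close enough to $\theta^\circ$, the iterates converge to a point of $\cM$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $\bar\theta$ be the orthogonal projection of $\theta=\theta_k$ onto $\cS$, and put $\xi=\theta-\bar\theta$. For small $\epsilon$ we have $\bar\theta\in\Theta$. Hence $|r_\theta|\le M_1\|\xi\|$, which gives the second inequality.

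Moreover, $r_\theta=\langle\nabla f_\theta,\xi\rangle+O(\|\xi\|^2)$. Since $\Pi$ is nonexpansive, the squared norm is convex, and $\eta M_1^2<1$,
\[
\mathbb E[D_{k+1}^2\mid\theta_k]\le\mathbb E\|\xi-\eta\omega r_\theta\nabla f_\theta\|^2\le\|\xi\|^2-\eta\omega_0\,\mathbb E\,r_\theta^2+O(\|\xi\|^3).
\]
The form $\nu\mapsto\mathbb E_q(\partial_\nu f_{\theta^\circ})^2$ is positive definite on the orthogonal complement of $\cS$. By continuity, $\mathbb E\,r_\theta^2\ge\lambda\|\xi\|^2$ with a fixed $\lambda>0$, for small $\epsilon$ and sampling distributions near $q$. Decreasing $\epsilon$ proves~\eqref{eq:contract}.

By~\eqref{eq:contract}, the expectation of $\sum_kD_k$, summed until the first exit from the $\epsilon$-ball, is at most $D_0/(1-\sqrt{1-\alpha})$. This sum bounds the path length. For $\theta_0$ close to $\theta^\circ$, Markov's inequality shows that no exit occurs with probability at least $1/2$. On that event the path almost surely has finite length and $D_k\to0$.
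\end{proof}

\noindent\textbf{Proof of Conclusion 1.}
Let $\cA=\{\cL<\cL_*+\epsilon\}$. This set contains all minimizers, and in particular $\cM$. By~\eqref{eq:KA}, $K_\cA$ is empty. Lemma~\ref{lem:hit} with $S=\Theta$ shows that $\cA$ is almost surely visited infinitely often. Let $\epsilon\to0$ along a sequence.

\medskip
\noindent\textbf{Proof of Conclusion 2.}
Place a copy of the teacher inside the student. Give the extra neurons zero weights into the copied neurons and into the output. Choose their incoming weights and biases small and generic, so that there is no input defect and $\|w\|<R$. With the appropriate $c$, this defines a point $\theta^\circ\in\cM$ interior to $\Theta$. Its live neurons are exactly the copied ones.

Let $\cS$ be obtained by varying the incoming weights and biases of the extra neurons while keeping $c+\langle v,w\rangle$ fixed. Then $f_\theta\equiv f_*$ on $\cS$. By Lemma~\ref{lem:fisher}, $\partial_\nu f_{\theta^\circ}\equiv0$ only if $\nu$ is parallel to $\cS$. Lemma~\ref{lem:capture} gives a neighborhood $\cA$ of $\theta^\circ$ from which the event $\mathcal E=\{\cL(\theta_k)\to0\}$ has probability at least $1/2$.

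Off $\mathcal E$, one of the compact sets $\{\cL\ge1/j\}$ is visited infinitely often. By~\eqref{eq:KA} and Lemma~\ref{lem:hit}, so is $\cA$, almost surely. Then $\mathbb P(\mathcal E\mid\theta_0,\dots,\theta_k)\ge1/2$ infinitely often. By L\'evy's zero--one law, this conditional probability tends to $0$ almost surely off $\mathcal E$. Hence $\mathbb P(\mathcal E)=1$. The gradient energy is at most a multiple of the risk, so it tends to $0$ as well.

\medskip
\noindent\textbf{Proof of Conclusion 3.}
Choose an irreducible non-resonant $\theta^\circ=(w,c)\in U^\circ$. By Sard's theorem, we may take $c$ to be a regular value of $\chi_w$. Theorem~\ref{thm:rigidity} gives crossing points $x^1,\dots,x^m$ with independent gradients $\Gamma_i=\nabla f_{\theta^\circ}(x^i)$.

Consider $m$ steps from $\theta^\circ$ in which every input of batch $i$ equals $x^i$. Each step fixes $\theta^\circ$. The derivative of step $i$ with respect to $\theta$ is the identity minus a multiple of $\Gamma_i\Gamma_i^\top$. Its derivative with respect to an input has range $\R\Gamma_i$, because $c$ is a regular value. An input of batch $i$ therefore moves the final point in a direction of the form $\Gamma_i+\sum_{j>i}t_j\Gamma_j$. These directions span $\R^m$, so the final point is a submersion as a function of the inputs. The same holds for $m+1$ steps, if we put an extra batch at $x^1$ first.

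Let $P$ be the transition kernel. Complete each submersion to a local diffeomorphism, using the inverse function theorem with the starting point as a parameter, and change variables. Since the input density is bounded below, we obtain a ball $D$ around $\theta^\circ$ and $p>0$ such that
\[
P^m(\theta,\cdot)\ge p\,\mathrm{Leb}|_D,\qquad P^{m+1}(\theta,\cdot)\ge p\,\mathrm{Leb}|_D\qquad\text{for all }\theta\in D.
\]
Here $\cM$ is empty. By~\eqref{eq:KA} and Lemma~\ref{lem:hit}, $D$ is entered from every point within $N$ steps, with probability bounded below. Every integer at least $m^2$ is a sum of copies of $m$ and $m+1$. Thus $P^{N+m^2}(\theta,\cdot)\ge p'\,\mathrm{Leb}|_D$ on all of $\Theta$, for some $p'>0$.

This is Doeblin's condition. It makes $P^{N+m^2}$ a strict contraction in total variation, which gives the existence and uniqueness of $\pi$ and the rate. Every open set that meets $U$ is reached from everywhere with positive probability, so it has positive $\pi$-measure. \qed

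\subsection{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

By Lemma~\ref{lem:fisher}, each $\theta^\circ\in\cM$ is irreducible and has $\partial_\nu f_{\theta^\circ}\not\equiv0$ for $\nu\ne0$. The points of $\cM$ are therefore isolated, and $\cM$ is finite. It is nonempty because $R>\|w^*\|$.

Put $D_k=\dist(\theta_k,\cM)$. Lemma~\ref{lem:capture}, applied at each point of $\cM$, gives $\alpha$ and $\epsilon$ such that~\eqref{eq:contract} holds whenever $D_k\le\epsilon$. Let $\cA=\{\dist(\cdot,\cM)<\epsilon/2\}$. Then $K_\cA$ is empty by~\eqref{eq:KA}. By Lemma~\ref{lem:hit}, the hitting time $T$ of $\cA$ has a geometric tail, uniformly in the starting point and over a weak neighborhood $\mathcal N$ of $q$. Shrink $\mathcal N$ so that~\eqref{eq:contract} also holds on it. Choose $\beta\in(1,1/(1-\alpha)]$ with $\mathbb E\beta^T\le2$ uniformly.

Define the stopping times
\[
s_0=0,\qquad t_i=\inf\{k\ge s_i:D_k<\epsilon/2\},\qquad s_{i+1}=\inf\{k>t_i:D_k>\epsilon\},
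\]
and put $u_i=\mathbb E[\beta^{t_i};\,t_i<\infty]$. Between $t_i$ and $s_{i+1}$, the process $\beta^kD_k^2$ is a nonnegative supermartingale. Optional stopping gives $\mathbb E[\beta^{s_{i+1}};\,s_{i+1}<\infty]\le u_i/4$. Hence $u_{i+1}\le u_i/2$, and $u_i\le2^{1-i}$.

Fix $k$. The event $s_i\le k<t_i$ contributes at most $u_i\operatorname{diam}(\Theta)^2$ to $\mathbb E[\beta^kD_k^2]$. The event $t_i\le k<s_{i+1}$ contributes at most $u_i\epsilon^2/4$. Summing over $i$,
\[
\mathbb E D_k^2\le\bigl(4\operatorname{diam}(\Theta)^2+\epsilon^2\bigr)\beta^{-k}.
\]
The rate follows from $\cL(\theta_k)\le M_1^2D_k^2/2$. The bound $\|\theta_{k+1}-\theta_k\|\le\eta M_1^2D_k$ holds on all of $\Theta$, and $\sum_kD_k<\infty$ almost surely. So the iterates converge to a point of $\cM$. Finally, empirical distributions converge weakly to $q$ almost surely, so they eventually lie in $\mathcal N$. \qed

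\subsection{Proof of Theorem~\ref{thm:plain}}
\label{app:plain}

\textbf{Step 1: most steps preserve irreducibility.}
Let $\theta\notin\cM$ be irreducible. We claim that $T_x\theta$ is irreducible for a dense set of $x\in\cX$. Otherwise, by analyticity, some defect subspace $L$ contains $w-\eta E_\theta(x)\nabla_wg_w(x)$ for all $x\in\R^d$.

If $L$ has codimension at least two, choose $\nu\ne0$ orthogonal to both $L$ and $w$. Then $\partial_\nu g_w\equiv0$, contrary to Lemma~\ref{lem:fisher}.

If $L=\{a_j=0\}$, then $E_\theta h_j^{(H)}\equiv a_j/\eta\ne0$. Regard student and teacher as one network. For the MSE loss, this identity contradicts Conclusion~3 of Lemma~\ref{lem:indep}. For the cross-entropy loss, it makes $E_\theta$ a nonconstant element of $F_H$. But $\kappa E_\theta=\sigma(f_\theta/\kappa)-\sigma(f_*/\kappa)$ is a combination of activations in an added layer $H+1$. This contradicts Conclusion~2 of the same lemma.

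\textbf{Step 2: every trap is reducible.}
As in Appendix~\ref{app:rate}, $\cM$ is finite, nonempty and disjoint from $\cC$. By Lemma~\ref{lem:capture}, it has a neighborhood $\cA$ from which the first alternative has probability at least $1/2$. We claim that $K_\cA\subset\cC$.

Suppose that $\theta\in K_\cA$ is irreducible. The closure of its orbit under the maps $T_x$ is invariant and is not contained in $\cM$. By Lemma~\ref{lem:enter} it meets the relatively open set $U$, so some finite sequence of inputs leads $\theta$ into $U$. All orbit points lie in $K_\cA$, and hence outside $\cM$. By Step~1, we can perturb the inputs one after another so that every iterate is irreducible and the last one is still in $U$. Conclusion~1 of Theorem~\ref{thm:invariant} then gives $K_\cA\supset U$. This is impossible, since $\cA$ meets $U$.

\textbf{Step 3: the dichotomy.}
By Step~2 and Lemma~\ref{lem:hit}, the first alternative has positive probability from each irreducible point. If $\dist(\theta_k,\cC)\not\to0$, one of the compact sets $\{\dist(\cdot,\cC)\ge1/j\}$ is visited infinitely often, and then so is $\cA$, almost surely. L\'evy's zero--one law gives the first alternative, as in Appendix~\ref{app:main}. If $\dist(\theta_k,\cC)\to0$, then $\liminf_k\cL(\theta_k)\ge\min_\cC\cL>0$. \qed

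\subsection{Proof of Proposition~\ref{prop:gd}}
\label{app:gd}

Choose an irreducible non-resonant $\theta^\circ\in\cA\cap U^\circ$. By Theorem~\ref{thm:rigidity}, it has crossing points $x^1,\dots,x^m$ with independent gradients $\Gamma_i$. Under the uniform distribution $q_0$ on these points, the risk has zero gradient at $\theta^\circ$, and its Hessian there is
\[
\frac1m\sum_i\tau'(f_*(x^i))\,\Gamma_i\Gamma_i^\top\succ0.
\]
Approximate $q_0$ weakly by distributions with positive continuous densities on $\cX$. The corresponding risks converge in $C^2(\Theta)$. So they eventually have a local minimizer in $\cA\cap U^\circ$ with positive definite Hessian. Its risk is positive because it lies in $U$.

The constants $M_0,M_1,M_2$ do not depend on the density, and the Hessian is bounded by $M_1^2+M_0M_2<1/\eta$. The full-batch update is therefore a contraction near this minimizer. \qed

\end{document}
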